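# SUPERSTABILITY OF 1-D HYPERBOLIC PDES WITH NON-LOCAL TERMS UNDER ZERO-ORDER-HOLD: THE OPTIMAL DECAY AT A FIXED SAMPLING PERIOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper determines how much of the finite-time stability achieved by backstepping can be retained when the boundary input is held constant over intervals of fixed length $T$. The plants are 1-D, first-order, linear hyperbolic PDEs with non-local terms, for which the coefficients are sufficiently smooth and an explicit constant $\kappa$ is non-zero. For every $T>0$ outside a set of Hausdorff dimension zero, we construct a static sampled-data feedback under which the sup-norm of the state is $O\big(((\Gamma+\varepsilon)/t)^t\big)$ for every $\varepsilon>0$. The constant $\Gamma$ is explicit. It equals $e|\kappa|T/\pi$ for irrational $T$ and exceeds this value for rational $T$. No controller with the same hold can lower it, and for almost every $T$ no single non-zero solution can decay faster. The exceptional periods form a residual set, governed by a small-divisor threshold. If $2/T$ is not an integer, the emulation design has only a finite exponential rate.

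## 1. Introduction

Backstepping feedback brings a first-order hyperbolic PDE with non-local terms to rest in finite time [12]. Karafyllis and Krstic [10] studied the implementation of this feedback with Zero-Order-Hold (ZOH). They proved that any prescribed exponential rate is obtained when sampling is fast enough. For sampling intervals of length at most $T$, the guaranteed rate is of order $\ln(1/T)$. Exponential stability under sampled-data and event-triggered backstepping was later established for $2\times2$ systems [5,6]. General results on exponential stabilization of infinite-dimensional systems under periodic sampling are given in [13,14,15].

These results leave open whether the finiteness of the rate is caused by the hold or by the choice of the gain. Placing finitely many poles does not settle this, because the resulting gain depends on the desired rate. We therefore ask: *with the sampling period fixed, can a single gain give decay faster than every exponential, and what is the fastest decay that the hold allows?* The first property is known as superstability (see [11] for hyperbolic systems without sampling).

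The present paper answers both questions for sufficiently smooth plants with $\kappa\ne0$ (Assumption (A) below). For almost every period, however large, a redesigned gain gives decay like $(\Gamma/t)^t$ (Theorem 2.1), and this is optimal, including the constant (Theorem 2.2). The exceptional periods are identified up to one borderline case (Theorem 2.3). The same gain retains any prescribed exponential rate under sufficiently small jitter (Corollary 2.4).

The construction moves infinitely many eigenvalues of the sampled plant to the origin with one bounded functional. The closest result known to us is Chen's infinite Ackermann formula [4] for diagonal operators with positive eigenvalues. There, eigenvalues of size $n^{-d}$ can be moved to the origin when $d>2$, while the gains are unbounded when $d<2$. Here the eigenvalues have size $n^{-T}$, with $T$ arbitrarily small. The design is possible because they are spread in angle, and this spreading also determines $\Gamma$. Our small-divisor exponent is analogous to the condensation index of [1]. The lower bound uses classical interpolation arguments for entire functions [3] and Henry's argument for small solutions of delay equations [7].

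Section 2 states the results and Section 3 proves them. Section 4 revisits the example of [10], and Section 5 lists what remains open.

**Notation.**

* $X=L^\infty(0,1)$, complexified when necessary, has the norm $\|\cdot\|_\infty$. The profile of $x$ at time $t$ is $x[t]$.
* $\hat v(s)=\int_0^\infty e^{-st}v(t)\,dt$.
* The kernel of the functional $x\mapsto\int_0^1K(z)x(z)\,dz$ is $K$.
* $C,c_1,c_2$ are positive constants that may depend on the plant and on $T$ and may change from line to line.

## 2. Main Results

We study the plant

$$y_t(t,z)+y_z(t,z)=g(z)y(t,1)+\int_z^1f(z,\xi)y(t,\xi)\,d\xi,\qquad y(t,0)=u(t)-\int_0^1p(z)y(t,z)\,dz, \tag{2.1}$$

where $z\in[0,1]$ and $f,g,p$ are real $C^1$ functions, with the input

$$u(t)=u_j\quad\text{for }t\in[jT,(j+1)T),\quad j=0,1,2,\dots \tag{2.2}$$

By [10,12] there is a kernel $l\in C^1$, with $l(z,1)=-g(z)$, such that the invertible Volterra transformation $y(t,z)=x(t,z)+\int_z^1l(z,\xi)x(t,\xi)\,d\xi$ reduces (2.1) to $x(t,z)=v(t-z)$. The function $v$ solves the Integral Delay Equation (IDE)

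$$v(t)=u(t)-\int_0^1k(z)v(t-z)\,dz\quad(t\ge0),\qquad v(-z)=x_0(z), \tag{2.3}$$

with $k(z)=p(z)+l(0,z)+\int_0^zp(\xi)l(\xi,z)\,d\xi$. This function is called $\tilde k$ in [10]. Solutions are the mild solutions defined by (2.3), as in [9]. The emulation design of [10] is $u_j=\int_0^1k(z)x(jT,z)\,dz$.

The following assumption is in force throughout.

**(A)** $k\in C^3([0,1])$ and $\kappa:=k(1)=p(1)-g(0)-\int_0^1p(z)g(z)\,dz\neq0$.

The smoothness requirement holds when $f,g,p$ are $C^3$.

Let $\Lambda$ be the zero set of $\Delta(s)=1+\int_0^1k(z)e^{-sz}dz$. By Fact I below, all but finitely many zeros are simple and form conjugate pairs $\lambda_n,\bar\lambda_n$ ($n\ge n_0$), with

$$b_n:=\operatorname{Im}\lambda_n=2\pi n+\theta_0-\frac{\ln n+O(1)}{2\pi n},\qquad\theta_0=-\frac\pi2\operatorname{sgn}\kappa. \tag{2.4}$$

Put $\omega=2\pi/T$. In the spirit of [8], $T$ is *pathological* if two distinct points of $\Lambda\cup\{0\}$ differ by an integer multiple of $i\omega$. Only countably many periods are pathological. Define

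$$\beta(T)=\limsup_{n\to\infty}\frac1{b_n}\ln\frac1{|\sin(Tb_n)|}\in[0,\infty].$$

We call $T$ *admissible* if it is not pathological and $\beta(T)<T/\pi$.

For rational $T$, let $P$ be the least positive even integer that is an integer multiple of $T$. For irrational $T$, let $P=\infty$. Thus $P=2$ exactly when $2/T$ is an integer. Define

$$\gamma=\frac{T}{P\sin(\pi/P)},\qquad\gamma_0=\gamma\cos\frac\pi P,\qquad\Gamma=e|\kappa|\gamma,$$

with $\gamma=\gamma_0=T/\pi$ when $P=\infty$.

We consider static feedback laws

$$u_j=\int_0^1K(z)y(jT,z)\,dz. \tag{2.5}$$

The closed loop is *superstable* if for every $\sigma>0$ there is $G$ such that $\|y[t]\|_\infty\le Ge^{-\sigma t}\|y_0\|_\infty$ for all $t\ge0$ and $y_0\in X$.

**Theorem 2.1:** *Let $T$ be admissible. There is a real, piecewise continuous $K$ with the following property. For every $\varepsilon>0$ there is $G>0$ such that all solutions of (2.1), (2.2), (2.5) satisfy*

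$$\|y[t]\|_\infty\le G\left(\frac{\Gamma+\varepsilon}{t}\right)^{t}\|y_0\|_\infty\quad\text{for all }t>0. \tag{2.6}$$

**Theorem 2.2:** *(a) For every $T>0$ there is $y_0\in C^1([0,1])$ such that, for every sequence $\{u_j\}$, the solution of (2.1), (2.2) satisfies*

$$\limsup_{t\to\infty}\,t\,\|y[t]\|_\infty^{1/t}\ge\Gamma. \tag{2.7}$$

*(b) If $T$ is not pathological, $\beta(T)=0$ and $P>2$, then (2.7) holds for every non-zero $y_0\in X$ and every sequence $\{u_j\}$.*

**Theorem 2.3:** *(a) If $T$ is pathological or $\beta(T)>T/\pi$, no $K\in L^1(0,1)$ makes the closed loop superstable.*

*(b) If $P>2$, the emulation design is not superstable.*

*(c) The set $\{T:\beta(T)>0\}$ has Hausdorff dimension zero and contains no rational number. The set $\{T:\beta(T)=\infty\}$ contains a dense $G_\delta$ subset of $(0,\infty)$.*

**Corollary 2.4:** *Let $T$ be admissible and let $K$ be the gain of Theorem 2.1. For every $\sigma>0$ there are $\delta,G>0$ with the following property. If $\tau_0=0$, $|\tau_{j+1}-\tau_j-T|\le\delta$ for all $j$, and $u(t)=\int_0^1K(z)y(\tau_j,z)\,dz$ on $[\tau_j,\tau_{j+1})$, then $\|y[t]\|_\infty\le Ge^{-\sigma t}\|y_0\|_\infty$ for all $t\ge0$.*

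Three ideas drive the proofs.

**Idea 1:** The characteristic function of the sampled plant is the product of all aliases of $\Delta$:

$$D(e^{-sT})=e^{-k(0)T/2}\lim_{M\to\infty}\prod_{|m|\le M}\Delta(s+im\omega). \tag{2.8}$$

Its growth can be computed from the distribution of the phases $e^{im\omega}$.

**Idea 2:** The closed loop has no non-zero spectrum if its return difference is $1/D$. A residue expansion of $1/D$ produces the required gain. The small divisors $\sin(Tb_n)$ appear because $\lambda_n$ and $\bar\lambda_n$ may almost alias.

**Idea 3:** The generating function of any input that gives super-exponential decay has prescribed values at the zeros of $D$. This prevents it from growing more slowly than $D$.

**Remark 2.5:**

**(i)** For all $T$ outside a set of Hausdorff dimension zero, every non-zero solution of our closed loop satisfies $\limsup t\|y[t]\|_\infty^{1/t}=e|\kappa|T/\pi$. A shorter period improves only this constant and leaves the factor $t^{-t}$ unchanged.

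**(ii)** The ratio $\Gamma/T$ is discontinuous at every rational $T$. It is worst, by a factor $\pi/2$, when $2/T$ is an integer.

**(iii)** The result of [10] covers all schedules with short enough intervals, whereas ours require a periodic or nearly periodic schedule. We claim no uniformity of $G$ or $K$ with respect to $T$.

## 3. Proofs of the Main Results

Throughout, the following quantities are attached to $s\in\mathbb C$:

$$w=e^{-sT},\qquad r=|\kappa|e^{-\operatorname{Re}s}=|\kappa||w|^{1/T},\qquad\theta=\operatorname{Im}s,\qquad s_m=s+im\omega.$$

We write $w_n=e^{-\lambda_nT}$. Let $\ell_n$ be the vertical line $r=b_n+\pi$ and $C_n$ the corresponding circle in the $w$-plane.

A point $s$ is *critical* if $\big||\theta|-r\big|<\delta_0:=\min(1,\omega/3)$. At most two of the points $s_m$ are critical. For $P<\infty$, the *peak rays* are the rays in the $w$-plane with $\theta\in\theta_0+\pi/P+(2\pi/P)\mathbb Z$.

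The first fact collects asymptotics of a classical kind (cf. [2]).

**Fact I:** *For $\operatorname{Re}s<0$ and $|s|$ large,*

$$\Delta(s)=J(s)\,\frac{s+c+\rho(s)-\kappa e^{-s}}{s+c'}, \tag{3.1}$$

*where $c,c'$ are real, and $J=1+O(|s|^{-2})$ and $\rho=O(|s|^{-1})$ are analytic and real on the real axis. The large zeros are simple and satisfy (2.4), $r(\lambda_n)=b_n+o(1)$ and $\Delta'(\lambda_n)\to1$. As $r\to\infty$,*

$$\Delta(s)=1-\operatorname{sgn}(\theta)e^{i(\theta_0-\theta)}+o(1)\quad\text{if }s\text{ is critical}, \tag{3.2}$$

$$|\Delta(s)|\ge c_1\frac{1+\big||\theta|-r\big|}{|s|}\quad\text{if }s\text{ is not critical, or if }s\in\ell_n. \tag{3.3}$$

**Proof of Fact I:** Integration by parts gives, for all large $|s|$,

$$\Delta(s)=1+\frac{k(0)-\kappa e^{-s}}s+O\big((1+r)|s|^{-2}\big). \tag{3.4}$$

In particular, each right half-plane contains finitely many zeros. For $\operatorname{Re}s<0$, three integrations give $\Delta=\alpha-e^{-s}\alpha_1$ with

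$$\alpha=1+\frac{k(0)}s+\frac{k'(0)}{s^2}+\frac{k''(0)}{s^3},\qquad\alpha_1=\frac\kappa s+\frac{k'(1)}{s^2}+O(|s|^{-3}).$$

Take $c'=-k'(1)/\kappa$, $c=c'+k(0)$, $J=(s+c')\alpha_1/\kappa$ and $s+c+\rho=\kappa\alpha/\alpha_1$. This proves (3.1).

Thus $\Delta=\alpha(1-Z)$, where $Z=\kappa e^{-s}/(s+c+\rho)$. Cauchy's estimate gives $Z'/Z\to-1$ as $r\to\infty$. The large zeros in the upper half-plane solve

$$s+\ln(s+c+\rho(s))=\ln\kappa+2\pi in.$$

By Rouché's theorem there is exactly one solution for each large $n$. Taking real and imaginary parts gives the stated asymptotics, and $\Delta'(\lambda_n)=-\alpha Z'\to1$.

Since $\operatorname{Re}s=O(\ln r)$, we have $|s+c+\rho|=|\theta|+o(1)$ for $|\theta|\ge r/2$, and $|s+c+\rho|\le|\theta|+O(\ln r)$ otherwise. At non-critical points, the numerator in (3.1) therefore has modulus at least $\frac12\big||\theta|-r\big|$, which gives (3.3). At critical points $s+c+\rho\sim i\operatorname{sgn}(\theta)r$, which gives (3.2). Finally, a critical point of $\ell_n$ with $\theta>0$ has $\theta-\theta_0$ within $1+o(1)$ of an odd multiple of $\pi$. Hence $|\Delta|\ge1/2$ there, and symmetry covers $\theta<0$. ◁

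Define $H\equiv T/\pi$ if $P=\infty$. Otherwise let $H$ be the $2\pi/P$-periodic function with

$$H(\theta)=\gamma\cos(\theta-\theta_0-\pi/P)\quad\text{for }0\le\theta-\theta_0\le2\pi/P.$$

In both cases $\max H=\gamma$ and $\min H=H(\theta_0)=\gamma_0$. Moreover, $\omega$ and $2\pi$ are periods of $H$.

**Fact II:** *Formula (2.8) defines an entire function $D$ with $D(0)=1$, whose zeros are those of the factors. As $r\to\infty$,*

$$\ln|D(w)|\le(H(\theta)+o(1))\,r, \tag{3.5}$$

*with equality on the circles $C_n$ and on the peak rays. If $T$ is not pathological, then*

$$|D'(w_n)|=|\sin(Tb_n)|\,e^{(\gamma_0+o(1))b_n}. \tag{3.6}$$

**Proof of Fact II:** By (3.4), on compact sets,

$$\Delta(s_m)\Delta(s_{-m})=1+2\kappa e^{-s}\frac{\sin m\omega}{m\omega}+O(m^{-2}).$$

Since $\sum\sin(m\omega)/m$ converges, the product converges locally uniformly to an $i\omega$-periodic entire function. We may therefore assume $|\theta|\le\omega/2$. As $\operatorname{Re}s\to+\infty$, (3.4) shows that the logarithm of the product is

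$$k(0)\tfrac T2\coth(sT/2)+O(|s|e^{-\operatorname{Re}s})+o(1)\to k(0)T/2.$$

Hence $D$ is entire and $D(0)=1$.

We claim that, uniformly in $\theta$,

$$\sum_{s_m\text{ not critical}}\ln|\Delta(s_m)|=(H(\theta)+o(1))\,r. \tag{3.7}$$

Put $\xi_m=m\omega/r$, fix a small $\varepsilon>0$, and split the sum into four parts.

1. For $|\xi_m|<\varepsilon$, (3.1) and (3.3) give $1\le|\Delta(s_m)|\le Cr/(1+|m|)$. These terms contribute $O(r\varepsilon\ln(1/\varepsilon))$.

2. For $\big||\xi_m|-1\big|<\varepsilon$, the factors are bounded above and satisfy (3.3). These terms also contribute $O(r\varepsilon\ln(1/\varepsilon))$.

3. For $|\xi_m|>1/\varepsilon$, (3.4) gives $\ln(\Delta(s_m)\Delta(s_{-m}))=2\kappa e^{-s}\sin(m\omega)/(m\omega)+O(r^2/m^2)$. These terms contribute $o(r)+O(\varepsilon r)$.

4. In the remaining range, $\Delta(s_m)=1-e^{i(\theta_0-\theta)}e^{-im\omega}/\xi_m+o(1)$, which is bounded away from zero. The phases $e^{-im\omega}$ are equidistributed in the closed group generated by $e^{i\omega}$, and negative $m$ contribute an extra factor $-1$. The limiting distribution is thus the Haar probability measure $\nu$ on the closed group generated by $e^{i\omega}$ and $-1$. This group consists of the $P$-th roots of unity, or is the unit circle if $P=\infty$. The convergence is uniform in $\theta$ by equicontinuity.

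Letting $r\to\infty$ and then $\varepsilon\to0$, we find that the left side of (3.7), divided by $r$, tends to

$$\frac T\pi\int_0^\infty\!\!\int\ln\big|1-e^{i(\theta_0-\theta)}\zeta/\xi\big|\,d\nu(\zeta)\,d\xi.$$

For $P=\infty$ the inner integral is $\max(0,\ln(1/\xi))$, and the result is $T/\pi$. For $P<\infty$ it is $P^{-1}\ln|1-e^{iP(\theta_0-\theta)}\xi^{-P}|$. We then use

$$\int_0^\infty\ln(1+a^P\xi^{-P})\,d\xi=\frac{\pi a}{\sin(\pi/P)},\qquad|\arg a|\le\pi/P,$$

with $a=e^{i(\theta_0-\theta+\pi/P)}$. This proves (3.7).

The critical factors are bounded by (3.2), which gives (3.5). They are bounded away from zero on $\ell_n$. The same holds on the peak rays, because there $\pm e^{-im\omega}$ is a $P$-th root of unity while $e^{iP(\theta_0-\theta)}=-1$.

For (3.6), differentiate (2.8) at the critical point $\lambda_n$ and apply (3.7), noting that $H(b_n)\to\gamma_0$. A second critical alias, if present, has the form $\bar\lambda_n+i\xi$ with $\xi=2b_n+m\omega$ and $|\xi|\le\delta_0+o(1)$. There $Z=e^{-i\xi(1+o(1))}$, so $|\Delta|$ is comparable to $|\xi|$, hence to $|\sin(Tb_n)|$. If there is no second critical alias, $|\sin(Tb_n)|$ is bounded below. In both cases (3.6) follows. ◁

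We now turn to the dynamics. Write the sampled plant as $x[(j+1)T]=Ax[jT]+Bu_j$ on $X$, and define

$$\psi_s(x)=\int_0^1\eta_s(z)x(z)\,dz,\qquad\eta_s(z)=-\int_z^1k(\xi)e^{-s(\xi-z)}d\xi,\qquad q(s)=\frac{e^{sT}-1}s.$$

We have $\eta_s'=k+s\eta_s$, $\eta_s(1)=0$ and $\eta_s(0)=1-\Delta(s)$. Integration by parts gives $\|\eta_s\|_\infty\le C(1+r)/(1+|s|)$. Differentiating $\int_{t-1}^t\eta_s(t-\tau)v(\tau)\,d\tau$ and using (2.3), we get

$$\tfrac d{dt}\psi_s(x[t])=s\psi_s(x[t])+u(t)-\Delta(s)v(t)\quad\text{a.e.}$$

This has two consequences. First,

$$\psi_s(Ax+Bu)=e^{sT}\psi_s(x)+q(s)u+\Delta(s)\cdot(\text{an entire function of }s). \tag{3.8}$$

Second, for exponentially bounded inputs and large $\operatorname{Re}s$, with $U(w)=\sum_{j\ge0}u_jw^j$,

$$\Delta(s)\hat v(s)=\psi_s(x_0)+\frac{1-w}s\,U(w). \tag{3.9}$$

If the solution decays faster than every exponential, so does $u$, by (2.3). Then $\hat v$ and $U$ are entire and (3.9) holds for all $s$.

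**Fact III:** *The operator function $R(w)=(I-wA)^{-1}$ extends meromorphically to $\mathbb C$. The product $DR$ is entire, and $\|R(w)\|\le r^C$ on $C_n$ for large $n$. If $T$ is not pathological, then $\ker(I-e^{-\lambda T}A)$ is one-dimensional for every $\lambda\in\Lambda$, and*

$$\operatorname*{Res}_{w=w_n}R(w)x=-\frac{w_n\psi_{\lambda_n}(x)}{\Delta'(\lambda_n)}\,e^{-\lambda_nz}. \tag{3.10}$$

**Proof of Fact III:** Let $v$ solve (2.3) with $u=0$ and initial state $x$. For small $w$, we have $(R(w)x)(z)=\sum_{j\ge0}w^jv(jT-z)$. The $T$-periodization of $e^{-st}v(t)\mathbf 1_{t\ge0}$ has Fourier coefficients $\hat v(s_m)/T$. Hence (3.9) gives

$$(R(w)x)(z)=\sum_{0\le jT<z}w^jx(z-jT)+\frac1T\sum_{m\in\mathbb Z}\frac{\psi_{s_m}(x)}{\Delta(s_m)}e^{-s_mz}.$$

By the bound on $\eta_s$, the series converges in $L^2(0,1)$, locally uniformly away from the zeros of $D$. This gives the continuation, the analyticity of $DR$ and (3.10), all with values in $L^2$. It also gives the polynomial bound, since $|\Delta|\ge c_2/r$ on $\ell_n$ by (3.3).

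If $LT\ge1$, then $A^L$ is bounded from $L^2$ to $X$. The identity $R=\sum_{j<L}w^jA^j+w^LA^LR$ therefore transfers these conclusions to $X$.

Finally, if $A\phi=e^{\lambda T}\phi$, the free solution starting at $\phi$ is $e^{\lambda t}$ times a $T$-periodic function. By (2.3), the $m$-th Fourier coefficient of that function vanishes unless $\Delta(\lambda+im\omega)=0$. For non-pathological $T$ this leaves only $m=0$. ◁

Let $\mathcal N=\{w_n,\bar w_n:n\ge n_0\}$. The last fact is a uniqueness and interpolation statement.

**Fact IV:** *Let $W$ be entire, with $|W(w)|\le Ce^{\gamma'r}$ for some $\gamma'<\gamma$.*

*(i) If $W/D$ is entire, then $W\equiv0$.*

*(ii) Let $T$ be as in Theorem 2.2(b). If $W/D$ has no poles outside $\mathcal N$ and $W$ is polynomially bounded on $\mathcal N$, then*

$$W(w)=D(w)\sum_{\zeta\in\mathcal N}\frac{W(\zeta)}{D'(\zeta)(w-\zeta)}. \tag{3.11}$$

**Proof of Fact IV:** Let $S$ be the sum in (3.11) in case (ii), and let $S=0$ in case (i). In case (ii) we have $\gamma_0>0$, so the residues decay exponentially in $r(\zeta)$ by (3.6). Far out on the circles $C_n$ and the peak rays, the distance to $\mathcal N$ is at least $c_1|w|/r$. Splitting the sum at $|\zeta|=|w|/2$ shows that $S\to0$ on these curves.

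The function $Q=W/D-S$ is entire. If $P=\infty$, Fact II shows that $Q\to0$ on $C_n$, so $Q=0$.

If $P<\infty$, Fact II and the maximum principle give $|Q|\le Ce^{Cr}$, and $Q\to0$ on the peak rays. In the variable $e^{-s}$, the function $Q$ is of exponential type in sectors of opening $2\pi/P$ bounded by these rays. For $P>2$, the Phragmén–Lindelöf theorem makes $Q$ bounded, hence zero. For $P=2$, only case (i) occurs, and $Q$ decays exponentially on the peak rays. A function of exponential type in a half-plane that decays exponentially on the boundary line vanishes identically, by Carlson's theorem [16, §5.8]. ◁

**Proof of Theorem 2.3(c):** For rational $T$, the number $T(2\pi n+\theta_0)$ takes finitely many values modulo $\pi$. Hence (2.4) gives

$$|\sin(Tb_n)|\ge1/n\quad\text{for large }n, \tag{3.12}$$

so $\beta(T)=0$. In a bounded interval, the set $\{T:|\sin(Tb_n)|<e^{-\sqrt n}\}$ is covered by $O(n)$ intervals of length $O(e^{-\sqrt n})$. Every $T$ with $\beta(T)>0$ lies in infinitely many of these sets, which proves the dimension statement. Finally, $\bigcup_{n\ge M}\{T:|\sin(Tb_n)|<e^{-n^2}\}$ is open and dense for each $M$, and $\beta=\infty$ on the intersection over $M$. ◁

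**Proof of Theorem 2.1:** It suffices to find a functional $F$ on $X$, with real piecewise continuous kernel, such that $u_j=F(x[jT])$ gives (2.6) for $x$. The inverse Volterra transformation then yields $K$. For $\lambda\in\Lambda$ put

$$F_\lambda=-\operatorname*{Res}_{s=\lambda}\frac{sT\,\psi_s}{(1-e^{-sT})\,D(e^{-sT})}. \tag{3.13}$$

Sums over $\Lambda$ are understood as limits of sums over the zeros to the right of $\ell_n$. Steps 1 and 2 construct $F$ and show that

$$F(A^jB)=\sum_{\lambda}F_\lambda(A^jB)\quad(j\ge0),\qquad|D(w)|\ge c_1|w|^{-1/2}\ \text{ on }C_n. \tag{3.14}$$

*Step 1: the case $P>2$.* We have $\beta(T)<\gamma_0$, by admissibility if $P=\infty$ and by (3.12) otherwise. By (3.6), the kernels of $F_{\lambda_n}$ decay exponentially in $n$. Thus $F=\sum_\lambda F_\lambda$ has a continuous kernel, which is real by conjugate symmetry. The bound on $D$ follows from Fact II.

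*Step 2: the case $P=2$.* Here $\gamma_0=0$ and a finer computation is needed. Write $T=2/N$, so that $e^{-s_m}=(-1)^{mN}e^{-s}$, and set $\Theta_m=s_m+c-(-1)^{mN}\kappa e^{-s}$. Euler's products, applied separately to even and odd $m$, give

$$\prod_m\frac{\Theta_m}{s_m+c'}=\frac{2\sinh(\Theta_0T/4)\,\cosh\big((s+c-(-1)^N\kappa e^{-s})T/4\big)}{\sinh((s+c')T/2)}. \tag{3.15}$$

By (3.1), $e^{k(0)T/2}D(w)$ is (3.15) multiplied by $\mathcal J=\prod_mJ(s_m)$ and by $\prod_m(1+\rho(s_m)/\Theta_m)$. The product $\mathcal J$ is $i\omega$-periodic and tends to 1 as $r\to\infty$. It is therefore an analytic function of $e^{sT}$ near 0.

For $s\in\ell_n$, (3.3) gives

$$|\Theta_m|\ge c_2\big(1+\big||\operatorname{Im}s_m|-r\big|\big).$$

The same bound holds for $s=\lambda_n$ and $m\ne0$. Only a critical alias needs checking, and $\kappa e^{-\lambda_n}=\lambda_n+c+O(1/n)$ shows that $\Theta_m$ equals $im\omega$ or $2(\lambda_n+c)+im\omega$, up to $O(1/n)$. In both situations, omitting $m=0$ in the second,

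$$\sum_m|\rho(s_m)/\Theta_m|=O(\ln r/r).$$

On $\ell_n$, the bound $|\Theta_m|\ge c_2$ keeps the arguments in the numerator of (3.15) away from the zeros of $\sinh$ and $\cosh$. This proves the bound on $D$ in (3.14).

At $s=\lambda_n$ we have $\Theta_0=O(1/n)$. Removing the factor $m=0$ from (3.15) and substituting in (3.13), we obtain

$$F_{\lambda_n}=\chi(e^{\lambda_n/N})\Big(1+O\Big(\frac{\ln n}n\Big)\Big)\frac{\psi_{\lambda_n}}{\Delta'(\lambda_n)},$$

where

$$\chi(e^{s/N})=\frac{-2e^{k(0)T/2}\sinh((s+c')T/2)}{(1-e^{-sT})\,\mathcal J\,\cosh\big((1-(-1)^N)(s+c)T/4\big)}.$$

The function $\chi$ is analytic near 0, vanishes at 0, and has real Taylor coefficients $\chi_h$.

For $0<t\le1$, let $V_t(x)=v(t)$ be the value of the free solution with initial state $x$. By (2.3), $V_t$ has a real piecewise continuous kernel. Put $V_{t,\lambda}=\operatorname{Res}_{s=\lambda}e^{st}\psi_s/\Delta(s)$ and define

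$$F=\sum_{h=1}^N\chi_hV_{h/N}+\sum_\lambda\Big(F_\lambda-\sum_{h=1}^N\chi_hV_{h/N,\lambda}\Big).$$

Since $|e^{\lambda_n/N}|=O(n^{-1/N})$ and $\|\eta_{\lambda_n}\|_\infty=O(1)$, the terms of the last series have kernels of size $O(n^{-1-1/N}\ln n)$. So $F$ has a real piecewise continuous kernel.

To finish (3.14), we need $V_t(A^jB)=\sum_\lambda V_{t,\lambda}(A^jB)$. The left side is the value of $v-u$ at time $t+(j+1)T$, when $x_0=0$ and $u$ is the unit pulse on $[0,T)$. The function $v-u$ is continuous, so Laplace inversion gives

$$V_t(A^jB)=\frac1{2\pi i}\int e^{s(t+jT)}q(s)\Big(\frac1{\Delta(s)}-1\Big)ds$$

along a line to the right of $\Lambda$. The integrand is $O(|s|^{-2})$ at the ends of vertical strips, so we may move the line to $\ell_n$. By (3.8), the residues are $V_{t,\lambda}(A^jB)$. On $\ell_n$, use (3.3) for $|\theta|\le3r$, and $|1/\Delta-1|\le Cr/|s|$ for $|\theta|>3r$. The remaining integral is then $O(r^{-t}\ln r)$, which tends to zero.

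*Step 3: the return difference.* As $T$ is not pathological, $q(\lambda)\neq0$ and $\Delta(s)/D(e^{-sT})$ is analytic at each $\lambda\in\Lambda$. Hence (3.8) and (3.13) give

$$F_\lambda(A^jB)=-T\operatorname*{Res}_{s=\lambda}\frac{e^{(j+1)sT}}{D(e^{-sT})}=\operatorname*{Res}_{w=e^{-\lambda T}}\frac{w^{-j-2}}{D(w)}.$$

By (3.14), the integral of $w^{-j-2}/D(w)$ over $C_n$ tends to zero. So $F(A^jB)$ is minus the coefficient of $w^{j+1}$ in $1/D$. In other words,

$$1-wF(R(w)B)=1/D(w). \tag{3.16}$$

*Step 4: the closed-loop spectrum.* Let $A_F=A+BF$. The rank-one inversion formula and (3.16) give

$$R_F(w):=(I-wA_F)^{-1}=R(w)+wD(w)R(w)BFR(w). \tag{3.17}$$

Suppose $R_F$ has a pole, necessarily at some $w_*=e^{-\lambda T}$ with $\lambda\in\Lambda$. Its leading Laurent coefficient provides $\phi\neq0$ with $(I-w_*A)\phi=w_*BF(\phi)$. Applying $\psi_\lambda$ and using (3.8), we get $F(\phi)=0$. Therefore $\phi\in\ker(I-w_*A)$.

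The vector $\phi_*=(DR)(w_*)B$ lies in the same one-dimensional kernel. Multiplying (3.16) by $D$ and evaluating at $w_*$ gives $F(\phi_*)=-1/w_*\ne0$. Thus $F$ is injective on this kernel, a contradiction. Hence $R_F$ is entire.

*Step 5: the decay estimate.* By (3.17) and Facts II and III, $\|R_F\|\le e^{(\gamma+o(1))r}$ on $C_n$. The values of $r$ on consecutive circles have bounded gaps. The maximum principle therefore gives $\|R_F\|\le C_\varepsilon e^{(\gamma+\varepsilon)r}$ everywhere. Cauchy's inequality with $r=jT/(\gamma+\varepsilon)$ yields

$$\|A_F^j\|\le C_\varepsilon\Big(\frac{|\kappa|}r\Big)^{jT}e^{(\gamma+\varepsilon)r}=C_\varepsilon\Big(\frac{e|\kappa|(\gamma+\varepsilon)}{jT}\Big)^{jT}.$$

For $t\in[jT,(j+1)T)$ we have $\|x[t]\|_\infty\le C\|x[jT]\|_\infty$. Replacing $jT$ by $t$ costs a factor polynomial in $t$, which is absorbed by increasing $\varepsilon$. This proves (2.6). ◁

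**Proof of Theorem 2.2:** Suppose that (2.7) fails for some solution. By (2.3), there is $\gamma_1\in(0,\gamma)$ with $|u_j|\le C(e|\kappa|\gamma_1/(jT))^{jT}$ for $j\ge1$. Take $\gamma'\in(\gamma_1,\gamma)$. Since $(e\gamma'r/t)^t\le e^{\gamma'r}$ for all $t>0$,

$$|U(w)|\le C\sum_{j\geq0}(\gamma_1/\gamma')^{jT}e^{\gamma'r}\le Ce^{\gamma'r}.$$

Moreover, (3.9) holds for all $s$.

*(a)* Suppose first that $T$ is pathological. Take distinct $\lambda,\lambda'\in\Lambda\cup\{0\}$ with $e^{-\lambda T}=e^{-\lambda'T}$. Multiplying (3.9) by $s$ and evaluating at these points gives

$$\lambda\psi_\lambda(x_0)=\lambda'\psi_{\lambda'}(x_0).$$

The kernel $\lambda\eta_\lambda-\lambda'\eta_{\lambda'}$ has derivative $(\lambda-\lambda')\kappa\ne0$ at $z=1$. So some smooth real $x_0$ violates this identity. For that $x_0$, no input gives decay faster than every exponential.

Now suppose that $T$ is not pathological. Take $x_0(z)=\operatorname{Re}e^{-\lambda z}$ with $\lambda=\lambda_{n_0}$. The free solution is $\operatorname{Re}e^{\lambda t}$, so (3.9) becomes

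$$\frac{1-w}sU(w)=\Delta(s)\Big(\hat v(s)-\frac1{2(s-\lambda)}-\frac1{2(s-\bar\lambda)}\Big).$$

Since $\hat v$ is entire, $U\not\equiv0$ and $(w-w_{n_0})(w-\bar w_{n_0})U(w)/D(w)$ is entire. This contradicts Fact IV(i).

*(b)* By (3.9), $U$ is polynomially bounded on $\mathcal N$. Let $\Pi$ be the polynomial whose zeros are the finitely many zeros of $D$ outside $\mathcal N$, with their multiplicities. Put $W=\Pi U$.

We first show that $\ln|W|\le o(r)$. Apply (3.11) to $w^jW$ and use (3.6):

$$|W(w)|\le C_\varepsilon\sup_{\zeta\in\mathcal N}\Big|\frac{D(w)}{w-\zeta}\Big|\;\sum_{\zeta\in\mathcal N}\Big(\frac{r(\zeta)}r\Big)^{jT}e^{-(\gamma_0-\varepsilon)r(\zeta)}.$$

The constant does not depend on $j$. The supremum is at most $e^{(H(\theta)+o(1))r}$, by (3.5) and the maximum principle on the disc of radius 2 about $w$. Choose $j=\lfloor(\gamma_0-2\varepsilon)r/T\rfloor$ and use $\xi\le e^{\xi-1}$. The sum is then at most $C_\varepsilon e^{-(\gamma_0-2\varepsilon)r}$. Hence

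$$\ln|W|\le(H(\theta)-\gamma_0+o(1))\,r.$$

For $P=\infty$ this is the claim. For $2<P<\infty$ it gives the claim on the rays $\theta\in\theta_0+(2\pi/P)\mathbb Z$. The Phragmén–Lindelöf theorem extends it to the sectors between them, whose opening in the variable $e^{-s}$ is less than $\pi$.

Next choose $L$ so large that $U_1(w)=\sum_{j\ge L}u_jw^{j-L}$ is bounded on $\mathcal N$, say by $C_1$. For each $m\ge1$, (3.11) applies to $\Pi U_1^m$. At any $w$ with $D(w)\neq0$ it gives $|U_1(w)|^m\le C(w)C_1^m$, with $C(w)$ independent of $m$. Letting $m\to\infty$ shows that $U_1$ is bounded. Thus $U$ is a polynomial.

By (3.9), the entire function $\hat v$ is now a quotient of entire functions of exponential type. It is therefore of exponential type itself, and $v$ has bounded support by the Paley–Wiener theorem.

If $x_0\ne0$, let $t_*>-1$ be the right endpoint of the essential support of $v$. For $t$ slightly smaller than $t_*+1$, the input is constant and (2.3) reads $u=\int_{t-1}^{t_*}k(t-\tau)v(\tau)\,d\tau$. Differentiating,

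$$\kappa v(t-1)=\int_{t-1}^{t_*}k'(t-\tau)v(\tau)\,d\tau\quad\text{a.e.}$$

Gronwall's inequality forces $v=0$ just to the left of $t_*$, a contradiction. ◁

**Proof of Theorem 2.3(a),(b):** Pathological periods were excluded in the proof of Theorem 2.2(a). So let $T$ be non-pathological, and suppose that a bounded functional $F$ makes the loop superstable. In both cases under consideration $1/T$ is not an integer, by part (c) in case (a).

Let $\Phi(w)=1-wF(R(w)B)$. The function

$$1/\Phi(w)=1+wF\big((I-wA_F)^{-1}B\big)$$

is entire. It is the generating function $U$ of the solution with $x_0=0$, $u_0=1$ and $u_j=F(x[jT])$ for $j\ge1$. By (3.9), $1/(D\Phi)$ is entire. By Fact III, so is $D\Phi$. Hence $D\Phi=e^\varphi$ with $\varphi$ entire.

Facts II and III give $\operatorname{Re}\varphi\le C(1+|w|^{1/T})$. So $\varphi$ is a polynomial of degree less than $1/T$, and $\varphi=o(r)$. Computing the residue of $\Phi$ at $w_n$ by (3.10) and (3.8), we get

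$$\frac{e^{\varphi(w_n)}}{D'(w_n)}=\frac{w_n^2\,q(\lambda_n)}{\Delta'(\lambda_n)}F(e^{-\lambda_nz}).$$

By (3.6), this means that

$$|F(e^{-\lambda_nz})|=\frac{e^{-(\gamma_0+o(1))b_n}}{|\sin(Tb_n)|}. \tag{3.18}$$

The left side is $O(n)$, so $\beta(T)\le\gamma_0\le T/\pi$. This proves (a).

For emulation, $F(e^{-\lambda_nz})=\Delta(\lambda_n)-1=-1$. As $\gamma_0>0$, (3.18) forces $\sin(Tb_n)\to0$ exponentially. This contradicts (3.12) for rational $T$. For irrational $T$, it contradicts the equidistribution of $Tb_n$ modulo $\pi$. This proves (b). ◁

**Proof of Corollary 2.4:** Let $\delta\le T/2$ and $L=\lceil2/T\rceil$. Since the kernel of $F$ is bounded, (2.3) gives $\|x[\tau_{n+L}]\|_\infty\le C_0\|x[\tau_n]\|_{L^1}$, with $C_0$ independent of $n$ and of the schedule. By (2.6), we can fix $n$ with $nT>1$ and $C_0\|A_F^n\|<e^{-2\sigma(n+L)T}$.

Let $\|x_0\|_\infty\le1$ and $u_{-1}=0$. Then

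$$v=v^0+\sum_j(u_j-u_{j-1})\,v^1(\cdot-\tau_j),$$

where $v^0$ is the free solution and $v^1$ is the step response, extended by zero. Uniformly in $x_0$, the function $v^0$ is locally bounded on $[-1,\infty)$ and locally Lipschitz on $[0,\infty)$.

Apply the $L^1$-continuity of translations to $v^1$ and to the kernel of $F$. By induction, $u_0,\dots,u_{n-1}$ converge to their values under periodic sampling as $\delta\to0$, uniformly in $x_0$ and in the schedule. Hence $x[\tau_n]\to A_F^nx_0$ in $L^1$, with the same uniformity. For small $\delta$ we conclude that

$$\|x[\tau_{n+L}]\|_\infty\le e^{-2\sigma(n+L)T}\|x_0\|_\infty\le e^{-\sigma\tau_{n+L}}\|x_0\|_\infty.$$

Iteration over blocks of $n+L$ intervals completes the proof. ◁

## 4. Illustrative Example

The example of [10] is

$$y_t+y_z=ae^{\mu z}y(t,1),\qquad y(t,0)=u(t),\qquad a>0.$$

Here $k(z)=-ae^{\mu(1-z)}$ and $\kappa=-a$. Moreover, $(s+\mu)\Delta(s)=s+c+ae^{-s}$ with $c=\mu-ae^\mu$.

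Two zeros with the same real part have the same value of $|s+c|$, so they are equal or conjugate. A pathological period $T=1/N$, with $N$ an integer, would therefore require a non-real zero with imaginary part in $\pi N\mathbb Z$. Then $e^{-s}$ would be real, and so would $s$. Hence every period $T=1/N$ is admissible, and $\Gamma=eaT/2$.

For the values $a=\mu=1$ and $T=0.1$ used in [10], the exponential rate certified there for emulation is about $1.06$. At the same period, Theorem 2.1 gives

$$\|y[t]\|_\infty\le G\,(0.14/t)^t\,\|y_0\|_\infty.$$

The case $\mu=0$, $T=1/N$ provides an elementary check of the constant. Between samples, $\dot v(t)=av(t)-av(t-1)$. So the functions $\phi_j(\tau)=e^{-a\tau}v(jT+\tau)$, $0<\tau<T$, satisfy $\phi_j'=-a\phi_{j-N}$. The feedback

$$u_j=-a\int_0^1x(jT,z)\,dz+a\int_0^{T/2}e^{-az}x(jT,1-z)\,dz$$

makes $\phi_j(T/2)=0$. Therefore

$$\phi_j(\tau)=-a\int_{T/2}^\tau\phi_{j-N}(\xi)\,d\xi.$$

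After $m$ time units the state is $O((aT/2)^m/m!)$, which matches $\Gamma=eaT/2$ by Stirling's formula.

Emulation omits the second term of this feedback and makes $\phi_j(0)=0$ instead. It gives $(aT)^m/m!$, which is superstable with twice the optimal constant. So the restriction $P>2$ in Theorem 2.3(b) cannot be dropped. Nor can it be dropped in Theorem 2.2(b): if $\phi_{-N},\dots,\phi_{-1}$ vanish for $\tau\le T-\varepsilon$, the state is $O((a\varepsilon)^m/m!)$.

## 5. Concluding Remarks

For the plants satisfying (A), at almost every sampling period, the hold replaces finite-time stability by the decay law $(e|\kappa|T/(\pi t))^t$. A static gain attains this law, and no ZOH input with that period improves on it from any non-zero initial state. At these periods, the finite rate of the emulation design is due to its gain.

The borderline case $\beta(T)=T/\pi$ is not decided here, and plants with $\kappa=0$ are not covered. Systems of hyperbolic PDEs and output feedback are also left for future work.
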